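\documentclass{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\G}{\mathcal G}
\newcommand{\Train}{\mathrm{Train}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\tr}{\mathrm{tr}}

\title{Fitting Forces Overfitting in Nonconvex Learning:\\ Tight Train--Test Trade-offs for Gradient Norm and Goldstein Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

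\begin{abstract}
Dimension-independent generalization bounds for finding stationary points of nonconvex losses stop working before one pass over the data is complete. We show that this reflects a limit of all gradient methods. We determine, up to logarithms, the best population stationarity compatible with a prescribed empirical stationarity $\epsilon$, allowing arbitrary randomization and reuse of the $n$ samples.
For smooth Lipschitz losses and $\epsilon\le n^{-1/4}$, the answer is $\min\{1,1/(n\epsilon^3)\}$. Thus every gradient method that trains to gradient norm about $n^{-1/3}$ has a constant population gradient on some problem.
For Goldstein stationarity with Lipschitz constants having a finite $p$th moment, $p\in(1,2]$, the answer is $\min\{1,(n\epsilon^3)^{-\kappa}\}$ with $\kappa=\min\{1,(p-1)/(2-p)\}$, whenever this exceeds $\epsilon$. Heavy tails therefore change the trade-off exactly when $p<3/2$.
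As a consequence, the best rate obtainable by adding an optimization error to a generalization error is $n^{-1/4}$ in the smooth case and $n^{-1/4}+n^{-(p-1)/(2p-1)}$ in the nonsmooth case.
\end{abstract}

\section{Introduction}

Let $f(x;\xi)$ be a nonconvex loss on $\R^d$, and let $S=(\xi_1,\dots,\xi_n)$ be drawn i.i.d.\ from a distribution $\mathcal D$. The population and empirical risks are
\[
F(x)=\E_{\xi\sim\mathcal D}[f(x;\xi)],\qquad F_S(x)=\frac1n\sum_{i=1}^n f(x;\xi_i).
\]
A training algorithm $A$ looks for a nearly stationary point of $F_S$, in the hope that it is nearly stationary for $F$. The usual analysis starts from
\begin{equation}\label{eq:dec}
\E\|\nabla F(A(S))\|\le\underbrace{\E\|\nabla F_S(A(S))\|}_{\text{optimization error}}+\underbrace{\E\|\nabla F(A(S))-\nabla F_S(A(S))\|}_{\text{generalization error}} .
\end{equation}
\citet{lei} bounded the last term by algorithmic stability, with no dependence on $d$. \citet{source} extended this approach to heavy-tailed noise and to Goldstein stationarity, and proposed lower bounds as a direction for future work.

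In both papers stability comes from the chance that a given sample is never drawn. The bounds therefore say nothing about an algorithm that has seen all of its data, although that is how models are trained. One might hope that clipping, normalization, noise injection or a sharper analysis would give generalization for long runs. This raises a question that does not refer to any proof technique:
\begin{center}
\emph{If a method must reach empirical stationarity $\epsilon$, how small can its population stationarity be?}
\end{center}
We answer it for all methods that access the losses through values and derivatives. Table~\ref{tab} compares the results with earlier work. Our contributions are the following.

\begin{itemize}[leftmargin=0.6cm,itemsep=0pt]
\item For smooth Lipschitz losses, training accuracy $\epsilon\le n^{-1/4}$ forces a population gradient of order $\min\{1,1/(n\epsilon^3)\}$ in the worst case, up to logarithms. An early-stopped method attains this order. Beyond $n^{-1/4}$, a better training guarantee requires a polynomially worse test guarantee.
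\item In the nonsmooth heavy-tailed setting of \citet{source}, we determine the corresponding trade-off for every $p\in(1,2]$. It has a phase transition at $p=3/2$. The upper bound samples each loss with probability proportional to the square root of its Lipschitz constant, and always includes the heaviest losses.
\item We obtain the exact exponents that \eqref{eq:dec} and its nonsmooth analogue can deliver, however the generalization error is bounded. For $p>3/2$ they are strictly worse than the known one-pass population rates.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Dimension-independent bounds on optimization error plus generalization error. The lower bounds in this paper hold for all methods making polynomially many local queries.}\label{tab}
\vspace{4pt}
\begin{tabular}{llll}
\toprule
Measure & Bound & Assumption & Reference\\
\midrule
Gradient norm & $O(n^{-1/6})$ & smooth, second moments & \citet{lei}\\
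& $O(n^{-(p-1)/(7p-6)})$ & smooth, $p$th moments & \citet{source}\\
& $\widetilde\Theta(n^{-1/4})$ & smooth, Lipschitz & Corollary~\ref{cor}\\
\midrule
Goldstein & $O(n^{-(p-1)/(3p-1)})$ & $p$-integrable Lipschitz & \citet{source}\\
& $\widetilde\Theta(n^{-1/4}+n^{-(p-1)/(2p-1)})$ & $p$-integrable Lipschitz & Corollary~\ref{cor}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:rel} discusses related work. Section~\ref{sec:up} gives the setting and the upper bounds, Section~\ref{sec:low} proves the lower bounds, and Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}

\subsection{Stability and Overfitting}
Uniform stability was developed by \citet{be} and applied to SGD by \citet{hrs}. For gradients, see \citet{lei}, \citet{source}, and the high-probability bounds of \citet{nn}. \citet{cjy} derived trade-offs between stability and convergence for convex losses from statistical minimax bounds.

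In nonsmooth convex optimization, overfitting in function value is known for gradient descent \citep{akl}, multi-pass SGD \citep{vkl} and empirical risk minimizers \citep{bl}. One-pass SGD can instead have a large training error \citep{klms}. Nevertheless, regularized empirical risk minimization attains the minimax rate in that setting on the training set and the population simultaneously \citep{ssss}. \citet{rs} compute a train--test frontier for predictors in the span of the data in a linear model. We know of no earlier work that determines the population stationarity forced by a given training accuracy for all gradient methods.

\subsection{Nonconvex Optimization under Heavy Tails}
With fresh samples, variance reduction finds an $\epsilon$-stationary point of a smooth problem from $O(\epsilon^{-3})$ samples \citep{spider}. This is optimal under mean-squared smoothness in the oracle model of \citet{arj}. The complexity of Goldstein stationarity was studied by \citet{zhang}, \citet{o2nc} and \citet{korn}. Under $p$th moments, one pass gives the population rate $\widetilde O(n^{-(p-1)/(2p-1)})$ \citep{lwz}. These results do not constrain the training error.

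\subsection{Origins of the Techniques}
That an accurate high-dimensional mean estimate exposes the samples behind it is the principle of fingerprinting \citep{dssuv}. Repeatedly tracing samples and making them useless is the strategy of lower bounds for adaptive data analysis \citep{hu,su}. Recording samples in the iterate appears in \citet{klms}. We hide directions by a random rotation and reveal them one at a time through staggered thresholds, following \citet{ny} and \citet{cdhs}. Lemma~\ref{lem:fold} uses random Fourier features \citep{rr}. Lemma~\ref{lem:prog} is in the spirit of reductions from local search to stationarity \citep{fghs}.

The difficulty here is that no adversary interacts with the algorithm. The whole attack must be carried out by one fixed smooth loss, which the algorithm may query anywhere and in any order.

\section{Upper Bounds for the Smooth and Nonsmooth Cases}\label{sec:up}

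\subsection{The Problem Setting}
Norms are Euclidean, and derivatives carry operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line. For Lipschitz $h$, let $\partial_\delta h(x)$ be the convex hull of the Clarke subdifferentials on the closed ball $\B(x,\delta)$, and put
\[
\G_\delta(h;x)=\operatorname{dist}(0,\partial_\delta h(x)).
\]
We normalize all problem constants to one.

\begin{assumption}[Smooth case]\label{a:s}
Every $f(\cdot;\xi)$ is $1$-Lipschitz, has a $1$-Lipschitz gradient, and satisfies $f(0;\xi)-\inf f(\cdot;\xi)\le1$.
\end{assumption}

\begin{assumption}[Nonsmooth case]\label{a:n}
Every $f(\cdot;\xi)$ is $L(\xi)$-Lipschitz, $\E[L(\xi)^p]\le1$ for a given $p\in(1,2]$, and $\E[F_S(0)-\inf F_S]\le1$.
\end{assumption}

In the smooth case we write $\Train=\E\|\nabla F_S(A(S))\|$ and $\Test=\E\|\nabla F(A(S))\|$. In the nonsmooth case we write $\Train=\E\,\G_1(F_S;A(S))$ and $\Test=\E\,\G_1(F;A(S))$. We also set
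\[
\bar p=\min\{p,3/2\},\qquad \kappa=\frac{\bar p-1}{2-\bar p},\qquad \epsilon_*=n^{-\frac{\kappa}{1+3\kappa}}=\max\bigl\{n^{-1/4},n^{-\frac{p-1}{2p-1}}\bigr\}.
\]
Note that $(n\epsilon_*^3)^{-\kappa}=\epsilon_*$.

\begin{definition}
An \emph{$M$-query method} is a randomized algorithm that knows $n,d,p$ and the bounds $L(\xi_i)$. It adaptively chooses $M$ points of $\R^d$. At each point it receives, for all $n$ losses, any information determined by an arbitrarily small neighbourhood of that point. It then outputs any point of $\R^d$.
\end{definition}

This includes stochastic and full-batch methods of any order, with any number of passes allowed by $M$. There is no restriction on memory, computation or the size of the iterates.

\subsection{Upper Bound for the Smooth Case}

\begin{theorem}\label{t:us}
Under Assumption~\ref{a:s}, for every $0<\epsilon\le n^{-1/4}$ there is an $O(\epsilon^{-3})$-query method with $\Train\le\epsilon$ and $\Test\le C\min\{1,1/(n\epsilon^3)\}$.
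\end{theorem}

\begin{proof}
When the smoothness constant, gradient variance and initial gap are at most one, SPIDER reaches expected gradient norm $\epsilon$ from a fixed number $O(\epsilon^{-3})$ of independent samples \citep[Theorem~1]{spider}. Apply it to $F_S$ by drawing uniform indices. Given the indices, the drawn samples and the internal randomness, the other samples are i.i.d.\ from $\mathcal D$. They contribute at most $n^{-1/2}$ to the generalization error in \eqref{eq:dec}, and each drawn sample contributes at most $2/n$. Finally, $n^{-1/2}$ and $\epsilon$ are both at most $1/(n\epsilon^3)$, and $\Test\le1$ always holds.
\end{proof}

\subsection{Upper Bound for the Nonsmooth Case}
Algorithm~\ref{alg} is the online-to-nonconvex conversion of \citet{o2nc}, smoothed as in \citet{source}, with a different sampling rule. Using a loss costs generalization in proportion to $L(\xi)$, while skipping it costs variance in proportion to $L(\xi)^2$. Sampling in proportion to $\sqrt{L(\xi)}$ balances these costs.

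\begin{algorithm}[t]
\caption{Online-to-nonconvex conversion with square-root sampling}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$. Set $T=K^2$, $M=K^3$, $\tau=(n/M)^{1/(2-\bar p)}$, $x_0=0$ and $L_i=L(\xi_i)$
\STATE Set $\pi_i=1$ if $L_i>\tau$, and $\pi_i=M^{-1}\sqrt{L_i/\tau}$ otherwise
\FOR{$t=1,\dots,M$, divided into $K$ epochs of length $T$}
\STATE Take $h_t\in\B(0,1/(2T))$ from adaptive online gradient descent, restarted in every epoch
\STATE Draw $s_t$ uniformly from $[0,1]$, $u_t$ uniformly from $\B(0,1/2)$, and independent $B_{t,i}\sim\mathrm{Bernoulli}(\pi_i)$
\STATE $z_t=x_{t-1}+s_th_t$ and $x_t=x_{t-1}+h_t$
\STATE Send $g_t=\frac1n\sum_{i:B_{t,i}=1}\pi_i^{-1}\nabla f(z_t+u_t;\xi_i)$ to the online learner
\ENDFOR
\STATE \textbf{Output:} the average of $z_t$ over a uniformly random epoch
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:un}
Under Assumption~\ref{a:n}, for every $0<\epsilon\le\epsilon_*$, Algorithm~\ref{alg} with $K=\lceil11/\epsilon\rceil$ satisfies $\Train\le\epsilon$ and $\Test\le C\min\{1,(n\epsilon^3)^{-\kappa}\}$.
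\end{theorem}

\begin{proof}
A hat denotes averaging over a ball of radius $1/2$. We use three known facts:
\begin{itemize}[itemsep=0pt]
\item $\nabla\hat h(x)\in\partial_{1/2}h(x)$ for Lipschitz $h$ \citep[Theorem~3.1]{lzj}.
\item On a convex set of diameter $D$, adaptive online gradient descent has regret at most $\sqrt2D(\sum_t\|g_t\|^2)^{1/2}$ \citep{orabona}.
\item Martingale differences satisfy $\E\|\sum_iY_i\|^p\le2\sum_i\E\|Y_i\|^p$ \citep[Lemma~10]{hfh}.
\end{itemize}

\noindent\textbf{Step 1: Training error.}
Given $S$, the past and $z_t$, the vector $g_t$ has mean $\nabla\hat F_S(z_t)$ and second moment at most
\[
V^2=\Bigl(\frac1n\sum_iL_i\Bigr)^2+\frac{M\sqrt\tau}{n^2}\sum_{i:L_i\le\tau}L_i^{3/2}.
\]
Hence $\E V\le1+(M\tau^{2-\bar p}/n)^{1/2}=2$. The expected change of $\hat F_S$ over an epoch is
\[
\E\sum_t\langle g_t,h_t\rangle\le\frac{2\sqrt2}{\sqrt T}-\frac1{2T}\E\Bigl\|\sum_tg_t\Bigr\|.
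\]
The expected initial gap of $\hat F_S$ is at most $3/2$, and $\E\|\sum_t(g_t-\nabla\hat F_S(z_t))\|\le2\sqrt T$ in each epoch. Summing over epochs, the random epoch satisfies
\[
\E\Bigl\|\frac1T\sum_t\nabla\hat F_S(z_t)\Bigr\|\le\frac3K+\frac{4\sqrt2+2}{\sqrt T}\le\frac{11}K .
\]
Its points are within $1/2$ of their average, so $\Train\le\epsilon$. For the same reason,
\[
\Test\le\epsilon+\max_t\E\|\nabla\hat F_S(z_t)-\nabla\hat F(z_t)\|.
\]

\noindent\textbf{Step 2: Generalization error.}
A sample $\xi$ is used at least once with probability $\bar\pi(\xi)\le\min\{1,\sqrt{L(\xi)/\tau}\}\le(L(\xi)/\tau)^{\bar p-1}$. Thus
\[
\varpi:=\E[\bar\pi(\xi)(L(\xi)+1)]\le2\tau^{1-\bar p}=2(M/n)^\kappa .
\]
Put $Y_i=\nabla\hat f(z_t;\xi_i)-\nabla\hat F(z_t)$, so $\|Y_i\|\le L_i+1$. The used samples contribute at most $n\varpi$ to $\E\|\sum_iY_i\|$.

Condition on all internal draws and on the used samples. This fixes $z_t$. The unused samples are then i.i.d.\ with law proportional to $(1-\bar\pi)\,d\mathcal D$, and the conditional mean of each such $Y_i$ has norm at most $\varpi/(1-\E\bar\pi)$. There are $n(1-\E\bar\pi)$ of them on average, so their means contribute at most $n\varpi$. Their centered sum contributes at most $8n^{1/p}$ by the martingale inequality. Therefore
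\[
\Test\le\epsilon+4(M/n)^\kappa+8n^{-(p-1)/p}.
\]
Both $\epsilon$ and $n^{-(p-1)/p}$ are at most $\epsilon_*\le(n\epsilon^3)^{-\kappa}$. Also $\Test\le\E L(\xi)\le1$.
\end{proof}

\section{Lower Bounds for All Gradient Methods}\label{sec:low}

\subsection{Main Results}
In this section $n$ exceeds an absolute constant, $1\le M\le\exp(n^{1/4})$, and $\ell=\log(nM)$.

\begin{theorem}\label{t:ls}
For every $0<\epsilon\le c\,n^{-1/4}/\ell$ there is a dimension $d$ with the following property. For every $M$-query method there is a problem satisfying Assumption~\ref{a:s} on which
\[
\Train>\epsilon\qquad\text{or}\qquad\Test\ge c\min\Bigl\{1,\frac1{n\epsilon^3\ell^3}\Bigr\}.
\]
\end{theorem}

\begin{theorem}\label{t:ln}
For every $p\in(1,2]$ and $0<\epsilon\le c\,\epsilon_*/\ell^2$ there is a dimension $d$ with the following property. For every $M$-query method there is a problem satisfying Assumption~\ref{a:n} on which
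\[
\Train>\epsilon\qquad\text{or}\qquad\Test\ge\frac c\ell\min\bigl\{1,(n\epsilon^3\ell^3)^{-\kappa}\bigr\}.
\]
\end{theorem}

These match Theorems~\ref{t:us} and~\ref{t:un} up to logarithms. Taking the largest admissible $\epsilon$ in each theorem gives the following.

\begin{corollary}\label{cor}
Among methods making polynomially many queries, the best worst-case value of $\max\{\Train,\Test\}$ over all dimensions is $\widetilde\Theta(n^{-1/4})$ under Assumption~\ref{a:s} and $\widetilde\Theta(\epsilon_*)$ under Assumption~\ref{a:n}.
\end{corollary}

\begin{remark}
The right side of \eqref{eq:dec} bounds both $\Train$ and $\Test$, as does its nonsmooth analogue in \citet{source}. Our upper bounds are themselves proved through these decompositions, so Corollary~\ref{cor} gives their exact power. Bounded gradients satisfy every moment condition, so Theorem~\ref{t:ls} also applies to the smooth heavy-tailed class of \citet{source}.
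\end{remark}

Call a $C^1$ map \emph{$A$-regular} if the map and its derivative are both $A$-Lipschitz. Both theorems follow from one construction.

\begin{proposition}\label{p:main}
Let $q\in(0,1]$ and $\bar n=qn$. Suppose $0<\alpha\le b\le1/36$ and $\bar n\alpha^3\ge1$. Put $\Delta_0=b\bar n\alpha^3$, $N=n^4$ and $\delta=c/\ell$. Let $\xi=0$ with probability $1-q$, and let $\xi$ be uniform on $[N]$ otherwise. There are a dimension $d$ and random functions $f_0,\dots,f_N$ on $\R^d$ such that the losses $f(\cdot;0)=f_0$ and $f(\cdot;j)=f_0+f_j/q$ satisfy:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The function $f_0$ is $C(1+\sqrt{\alpha\Delta_0})$-regular. Each $f_j$, $j\ge1$, is $C$-regular and bounded by $C$. Both $f_0(0)-\inf f_0$ and $\E_S[F_S(0)-\inf F_S]$ are at most $C\Delta_0$.
\item For every $M$-query method, even one that is told $\xi_1,\dots,\xi_n$, with probability at least $0.9$ its output $x$ satisfies
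\[
\G_\delta(F_S;x)>\delta\alpha\qquad\text{or}\qquad\G_\delta(F;x)\ge b/4 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:ls}]
Take $q=1$, $\alpha=\max\{C\ell\epsilon,(36/n)^{1/3}\}$ and $b=1/(n\alpha^3)$. Then $\Delta_0=1$, and $\alpha\le b$ because $\alpha\le n^{-1/4}$. After dividing the losses by an absolute constant $C'$, Assumption~\ref{a:s} holds. Choose $C$ so that $\delta\alpha/C'\ge4\epsilon$.

By averaging, fix functions for which (b) holds over $S$ and the algorithm. If $\Train\le\epsilon$, the empirical gradient norm is at most $4\epsilon$ with probability at least $3/4$. Since $\G_\delta$ is at most the gradient norm, $\Test\ge b/(8C')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ln}]
Let $\epsilon_1=\max\{C\ell\epsilon,n^{-1/3}\}$ and $\Xi=(n\epsilon_1^3)^{-1}\le1$. Choose
\[
(g,b)=\begin{cases}(1,\ \Xi/(36\ell)),&p\ge3/2,\\(\Xi^\kappa,\ 1/(36\ell)),&p<3/2,\end{cases}
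\qquad q=g^{p/(p-1)},\qquad\alpha=\epsilon_1/g .
\]
Then $\bar n\alpha^3$ equals $1/\Xi$ in the first case and $1/g$ in the second. In both cases $gb=\Xi^\kappa/(36\ell)$ and $g\Delta_0=1/(36\ell)$.

The requirement $\alpha\le b$ reads $36\ell\epsilon_1\le\Xi^\kappa$. It holds when $\epsilon_1=n^{-1/3}$. Otherwise $36\ell\epsilon_1\le\epsilon_*\le\Xi^\kappa$.

Use the loss $x\mapsto gf(\delta x;\xi)/(C'\delta)$. Its Lipschitz constant is at most $\frac C{C'}(2+q^{-1/p}\mathbf 1\{\xi\ne0\})$, and its expected empirical gap is at most $Cg\Delta_0/(C'\delta)$. So Assumption~\ref{a:n} holds for a large absolute $C'$. The rescaling turns $\G_\delta$ into $\G_1$ and multiplies it by $g/C'$. The two thresholds in (b) become $\delta\epsilon_1/C'\ge4\epsilon$ and $gb/(4C')$. Conclude as above.
\end{proof}

\paragraph{Outline of the construction.}
The loss encodes a periodic program, and the empirical risk can be stationary only where the next instruction is not cheap enough to execute. Each sample has a secret key. The program repeatedly asks for an estimate of a mean of norm $\alpha$, to which samples with recorded keys do not contribute. Any useful estimate carries the fingerprints of $\Omega(\alpha^{-2})$ contributing samples. Recording their keys lowers the risk enough to pay for the round.

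The program can therefore stop only after recording about $b\bar n$ keys. Where it stops, each recorded sample has an extra gradient in a common direction. This separates the empirical and population gradients by order $b$.

\subsection{Two Tools}\label{ss:tools}
Fix a smooth nondecreasing $\sigma:\R\to[0,1]$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $\sigma'\le2$. Let $\chi_r(v)=\sigma(2-\|v\|/r)$, which is $1$ for $\|v\|\le r$ and $0$ for $\|v\|\ge2r$. Let $\varrho$ be a $C$-regular radial map that fixes $\B(0,6)$ pointwise and sends its complement into $\{6\le\|v\|\le7\}$.

Fingerprints are tiny, and a smooth loss cannot react to them directly. The first tool magnifies a vector while keeping its representation bounded.

\begin{lemma}\label{lem:fold}
For all $D$ and $r\ge1$ there are $D'$, an open set $\mathcal U\subset\B(0,2)\subset\R^{D'}$, and smooth maps $\Phi:\R^D\to\R^{D'}$, $\pi:\mathcal U\to\B(0,r+3)$ and $\psi:\R^{D'}\to[0,1]$ with the following properties. Their first two derivatives are bounded by $C$, $\|\Phi\|=1$, and $\psi$ has compact support in $\mathcal U$. For $\|v\|\le r$, we have $\pi(\Phi(v))=v$ and $\psi(\Phi(v))=1$.
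\end{lemma}

The proof is in Appendix~\ref{app}.

The second tool turns a program into a function. A \emph{state} is $s=(y,a,z,z')$ with $y,a\in\R^D$ and $z,z'\in\R^{D'}$. A \emph{program} is a periodic sequence indexed by $k\in\mathbb Z$. Step $k$ replaces an objective $Q_k(s)$ by $Q_{k+1}(s)$ and applies a map $\Theta_k$ to the state. It has an \emph{amplitude} $A_k\in[\alpha,1]$ and an \emph{allowance} $\gamma_k\in\R$. Each step is either a \emph{move} or an \emph{edit}, and for an edit $\Theta_k$ is the identity. For constants $C_0,G\ge1$ we require:
\begin{enumerate}[label=(P\arabic*),itemsep=0pt]
\item There is a $G$-regular function $Z(y)$ such that each $Q_k-Z$ is $C_0$-regular and bounded by $C_0$.
\item $\nabla Q_k$ is $C_0A_k$-Lipschitz, and its part outside the $y$ block has norm at most $C_0A_k$. The difference $Q_{k+1}-Q_k$ is $C_0A_k$-regular and bounded by $C_0A_k$. Also $|\gamma_k|\le C_0A_k$.
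\item For a move, $\Theta_k$ is $C_0$-regular, changes $y$ by at most $1$, and returns three other blocks of norm at most $7$.
\end{enumerate}

The \emph{realization} of the program is a function of $x=(\tau,s^1,s^2)$, consisting of a real clock and two states. For $\tau=k+t$ with $t\in[0,1]$, one state $u$ is active and the other state $w$ is idle. They exchange roles after each move. Define
\[
\beta(t)=\sigma(5t-2),\qquad\rho(t)=500\bigl(1-\sigma(5t-1)\sigma(4-5t)\bigr),\qquad\omega(t)=\sigma(20t)\sigma(20-20t),
\]
\[
\mathcal H(x)=\begin{cases}
(1-\beta)Q_k(u)+\beta Q_{k+1}(w)+C_0A_k\bigl(\|w-\Theta_k(u)\|-\rho\bigr)_+^2&\text{for a move},\\
(1-\beta)Q_k(u)+\beta Q_{k+1}(u)&\text{for an edit}.
\end{cases}
\]
Let $e$ range over the seven blocks $y^1-y^2,a^1,a^2,z^1,z^2,z'^1,z'^2$. The realization is
\begin{equation}\label{eq:real}
\mathcal F(x)=\Gamma(\tau)+Z(y^1)+\bigl(\mathcal H(x)-Z(y^1)\bigr)\prod_e\chi_{110}(e)+\Lambda\sum_e\Bigl(\sqrt{1+(\|e\|-100)_+^2}-1\Bigr).
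\end{equation}
We call the last sum the \emph{walls}. The clock potential is given by $\Gamma(0)=0$ and
\[
\Gamma'(k+t)=-2\delta\alpha-C_1\delta A_k\omega(t)-(\gamma_k+\lambda A_k)\beta'(t),
\]
with $\lambda$ chosen to make $\Gamma$ periodic.

\begin{lemma}\label{lem:prog}
There are $C_1,C_2$ depending only on $C_0$ such that the following holds with $\Lambda=C_2G$. Suppose that $\delta\le1/C_2$ and, over one period, $\sum_k\gamma_k\le-C_2\delta\sum_kA_k$. Then $\mathcal F$ is $O_{C_0}(G)$-regular and $|\Gamma|\le2\sum_k|\gamma_k|$. If $\G_\delta(\mathcal F;x)\le\delta\alpha$, then $t\in[0.4,0.6]$, all seven blocks have norm below $102$, and
\begin{equation}\label{eq:stall}
\|\nabla Q_k(u)\|\le C_2A_k,\qquad Q_{k+1}(\Theta_k(u))-Q_k(u)>\gamma_k .
\end{equation}
\end{lemma}

\begin{proof}
Constants in this proof depend only on $C_0$. The condition on allowances gives $0\le\lambda\le C_0$. The total variation of $\Gamma$ over a period is then at most $2\sum_k|\gamma_k|$.

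Near integer times, the squared term in $\mathcal H$ vanishes wherever the product of cutoffs is nonzero. So consecutive pieces agree there. The function $(v,\rho)\mapsto(\|v\|-\rho)_+^2$ has a Lipschitz gradient on $\rho\ge0$. Hence $\mathcal F$ without the walls is $O(G)$-regular, and the regularity claim follows.

Let $g\in\partial_\delta\mathcal F(x)$ satisfy $\|g\|\le\delta\alpha$. Write $\B=\B(x,\delta)$ and $A=A_k$.

\noindent\textbf{Step 1: Localization.}
If one of the seven blocks has norm at least $102$, the derivative in a unit direction that lengthens it is at least $1$ throughout $\B$, for large $C_2$. This is impossible, so the cutoffs equal one on $\B$. If $t\notin[0.1,0.9]$, then $\partial_\tau\mathcal F=\Gamma'\le-2\delta\alpha$ on $\B$, which is also impossible.

Translating $y^1$ and $y^2$ together leaves the walls unchanged. By (P2) and (P3), the corresponding gradient is $\nabla_yQ_k(u)+O(A)$ throughout $\B$. This proves the first inequality in \eqref{eq:stall}. It follows that $Q_{k+1}(w)-Q_k(u)=O(A)$, and that $\nabla(\Gamma+\mathcal H)$ is $O(A)$-Lipschitz on $\B$. Since $\omega=1$ on $\B$, the constant does not involve $C_1$. Thus
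\begin{equation}\label{eq:g}
g=\nabla(\Gamma+\mathcal H)(x)+O(\delta A)+\text{a convex combination of wall gradients}.
\end{equation}

\noindent\textbf{Step 2: Edits.}
The clock component of \eqref{eq:g} gives
\[
\beta'(t)\,[Q_{k+1}(u)-Q_k(u)-\gamma_k]\ge(C_1-O(1))\delta A>0
\]
for large $C_1$. This proves the claim.

\noindent\textbf{Step 3: Moves.}
Let $v=w-\Theta_k(u)$. In each block of $w$, a wall gradient on $\B$ is a nonnegative multiple of a vector of norm at least $100$ lying within distance $8$ of that block of $v$. Its inner product with $v$ is therefore nonnegative. The $w$ component of \eqref{eq:g} yields
\begin{equation}\label{eq:w}
\beta\langle\nabla Q_{k+1}(w),v\rangle+2C_0A(\|v\|-\rho)_+\|v\|\le O(\delta A)\|v\| .
\end{equation}
If $t<0.4$, then $\beta=0$, so $(\|v\|-\rho)_+=O(\delta)$ and $\partial_\tau\mathcal H=O(\delta A)$. If $t>0.6$, then $\rho'\ge0$ and $\partial_\tau\mathcal H\le0$. For large $C_1$, both cases contradict the clock component of \eqref{eq:g}.

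Hence $t\in[0.4,0.6]$ and $\rho=0$. Smoothness gives
\[
\langle\nabla Q_{k+1}(w),v\rangle\ge Q_{k+1}(w)-Q_{k+1}(\Theta_k(u))-C_0A\|v\|^2 .
\]
By \eqref{eq:w}, either $Q_{k+1}(w)\le Q_{k+1}(\Theta_k(u))$ or $\|v\|=O(\delta)$. In both cases $Q_{k+1}(w)\le Q_{k+1}(\Theta_k(u))+O(\delta A)$. The clock component now gives
\[
\beta'(t)\,[Q_{k+1}(\Theta_k(u))-Q_k(u)-\gamma_k]\ge(C_1-O(1))\delta A>0 .\qedhere
\]
\end{proof}

\subsection{The Hard Instance}
Put $m=b\bar n$. The hypotheses of Proposition~\ref{p:main} imply
\begin{equation}\label{eq:par}
\alpha\ge n^{-1/3},\qquad\alpha^2m\ge1,\qquad b\le\alpha^3m=\Delta_0,\qquad\alpha^2\sqrt m=\sqrt{\alpha\Delta_0}.
\end{equation}
Let $\Lambda_1=C_3(1+\alpha^2\sqrt m)$, $R=10^4\Lambda_1N/\alpha$ and $J=\lceil C_4\ell\rceil$, where $C_3$ and $C_4$ are large absolute constants. Let $P=10^6n(M+1)$ and $\zeta=10^{-10}/N$.

\paragraph{Hidden directions.}
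For $j\in[N]$, $B\subseteq[N]$ and $l\in[M+1]$, let
\[
r_j\ \text{(keys)},\qquad\mu_B\ \text{(signals)},\qquad\nu_{B,j}\ \text{(noise)},\qquad o_{B,j,l}\ \text{(masks)}
\]
form a uniformly random orthonormal system in $\R^D$. The dimension $D$ is chosen last.

\paragraph{Recorded keys.}
Let $v_j(y)=\alpha^{-1}\langle R\varrho(y/R),r_j\rangle$. Let $h$ be the odd function with $h'(v)=\min\{(|v|-\zeta)_+,(12-|v|)_+\}$. Define
\begin{gather*}
H(y)=\sum_j|h(v_j(y))|,\qquad\theta_r(y)=1-\sigma\bigl(H(y)/m-r\bigr),\qquad K_j(y)=\frac{|h(v_j(y))|}{1+H(y)/m},\\
Z(y)=-10^{11}\alpha^3\theta_9(y)\sum_jh(v_j(y))+\Lambda_1\bigl(\sqrt{R^2+\|y\|^2}-R\bigr).
\end{gather*}
Thus $H$ is a soft count of recorded keys. The gate $\theta_r$ is $1$ when $H\le rm$ and $0$ when $H\ge(r+1)m$. Also $\sum_jK_j\le m$ and $K_j\le36$.

The function $|h|$ is nonnegative with a $1$-Lipschitz derivative, so $h'^2\le2|h|$. Consequently
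\begin{equation}\label{eq:H}
\bigl|\sqrt{H(y)}-\sqrt{H(y')}\bigr|\le\|y-y'\|/\alpha\qquad\text{for }y,y'\in\B(0,6R).
\end{equation}

\paragraph{Signals and tracing.}
Let $\varphi_j(y)=\frac\pi2\sigma(|v_j(y)|-1)$, and set
\[
\phi_B(y)=\prod_{j\in B}\sin\varphi_j\prod_{j\notin B}\cos\varphi_j,\qquad X_j(y)=\sum_{B\not\ni j}\phi_B(y)\,(\alpha\mu_B+\nu_{B,j}).
\]
Then $\sum_B\phi_B^2=1$ and $\sum_{B\not\ni j}\phi_B^2=\cos^2\varphi_j$. Each possible record $B$ has its own signal, and the samples in $B$ do not see it. Fingerprints are detected by
\[
E_{j,l}(a)=\sum_B\langle a,\nu_{B,j}+Po_{B,j,l}\rangle^2,\qquad\tr_j(a)=1-\prod_{l=1}^{M+1}\Bigl(1-\sigma\bigl(P^2E_{j,l}(a)-3l\bigr)\Bigr).
\]
The masks prevent the derivatives of $\tr_j$ from revealing $\nu_{B,j}$. We write $E_j(a)=\sum_B\langle a,\nu_{B,j}\rangle^2$.

\paragraph{Magnified copies.}
Apply Lemma~\ref{lem:fold} with $r=2^J(R+1)$, and let
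\[
\Omega_i(v,z)=\sigma(2\psi(z)-1)\,\chi_{10^{-5}}\bigl(v-2^{-i}\pi(z)\bigr).
\]
Expressions with a cutoff in $\psi$ are extended by zero outside $\mathcal U$. To \emph{copy $v$ into $z$ with weight $W$} means to perform the following $J+1$ moves, all with allowance zero. The first sets $z\gets\Phi(v)$ and adds $W(1-\Omega_0(v,z))$ to the objective. Each later move sets $z\gets\sigma(2\psi(z))\Phi(2\pi(z))$ and replaces $\Omega_i$ by $\Omega_{i+1}$.

If $\|v\|\le R$, none of these moves increases the objective, whatever the current $z$. The first adds zero. For the others, $\Omega_i>0$ implies $\|2\pi(z)\|\le r$, so the new code has $\psi=1$ and decodes to $2\pi(z)$.

We abbreviate
\[
\hat a=\chi_3(a)a,\quad\tilde y=2^{-J}\pi(z),\quad\tilde a=2^{-J}\pi(z'),\quad\Omega=\Omega_J(y,z),\quad\Omega'=\Omega_J(\hat a,z').
\]
If $\Omega>0$, then $\|y-\tilde y\|\le2\cdot10^{-5}$. The same holds for $\Omega'$ and $\|\hat a-\tilde a\|$. The vector that records traced keys is
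\[
\eta(s)=\alpha\,\theta_3(y)\,\sigma(4\Omega)\,\sigma(4\Omega')\sum_jt_jr_j,\qquad t_j=\frac{k_j}{\sqrt{1+\alpha^2\sum_ik_i^2}},\qquad k_j=\chi_2(v_j(\tilde y))\,\tr_j(\tilde a).
\]
It has norm at most one.

\paragraph{The program.}
Let $T=\lceil1000b/\alpha\rceil$ and $Z_i=Z+\frac{i\alpha}{32}\theta_1$. A period consists of rounds $i=0,\dots,T$, and round $i$ starts with the objective $Z_i(y)$.
\begin{itemize}[itemsep=0pt]
\item Rounds $i<T$ are \emph{tracing rounds}. They have amplitude $\alpha$, $W=\alpha/16$ and $Y_j=\theta_2(y)X_j(\tilde y)$.
\item Round $T$ is the \emph{exposing round}. It has amplitude $b$, $W=T\alpha/32\le32b$ and $Y_j=K_j(\tilde y)e_1$, where $e_1$ is a fixed unit vector.
\end{itemize}
A round consists of the following steps. Unspecified allowances are zero.
\begin{enumerate}[label=(R\arabic*),itemsep=0pt]
\item Copy $y$ into $z$ with weight $W$.
\item Move: set $a\gets0$ and add $W(1-\chi_1(a))$. For a sample $j\ne0$, also add the \emph{data term} $-q^{-1}\sigma(4\Omega-1)\langle Y_j,\hat a\rangle$.
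\item Edit: delete the two terms with weight $W$. In a tracing round, replace $Z_i$ by $Z_{i+1}$. In the exposing round, replace $Z_T$ by $Z_0$, with allowance $-W/2$.
\item In a tracing round only, copy $\hat a$ into $z'$ with weight $32\alpha$.
\item Delete the data term and the term from (R4), if present. In a tracing round this is the move $y\gets y+\eta(s)$, with allowance $\alpha/200$. In the exposing round it is an edit with allowance $6b$.
\end{enumerate}
Every move also applies $\varrho$ to those of $a,z,z'$ that it does not assign. This changes no objective value.

The loss $f(\cdot;\xi)$ is the realization \eqref{eq:real} of the program for sample $\xi$, with the same $Z$, $\Gamma$, couplings and walls for all samples. Formula \eqref{eq:real} is affine in the objectives. Therefore the losses have the form stated in Proposition~\ref{p:main}, and $F_S$ is the realization of the program with averaged data terms.

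\subsection{Proof of Proposition~\ref{p:main}}
Let $I\subseteq[N]$ be the set of nonzero samples in $S$. With probability at least $0.99$, no nonzero sample is repeated and $\bar n/2\le|I|\le2\bar n$. Call such an $S$ \emph{typical}. Its averaged data term is
\[
-\sigma(4\Omega-1)\theta_2\langle\bar X,\hat a\rangle\quad\text{or}\quad-\sigma(4\Omega-1)\bar K\langle e_1,\hat a\rangle,
\qquad\bar X=\frac1{\bar n}\sum_{j\in I}X_j(\tilde y),\quad\bar K=\frac1{\bar n}\sum_{j\in I}K_j(\tilde y).
\]
Orthonormality gives $\|\bar X\|\le(\alpha|I|+\sqrt{|I|})/\bar n\le4\alpha$. Also $0\le\bar K\le b$.

\medskip\noindent\textbf{Step 1: Regularity and part (a).}
The maps $(\phi_B)_B$, $K_j$, $v_j$ and $\tr_j$ are $(nM)^{O(1)}$-regular, uniformly in $D$. For the first, note that it is a tensor product of $N$ unit vectors. For the last, note that a factor varies only where $P^2E_{j,l}\le3M+4$.

The first two derivatives of $\tilde y$ and $\tilde a$ are $O(2^{-J})$. For large $C_4$, the maps $X_j(\tilde y)$, $K_j(\tilde y)$, $\bar X$, $\bar K$ and $(t_j)_j$ are therefore locally $\alpha$-regular in $(z,z')$. So $\eta$ and every $f_j$, $j\ge1$, are $C$-regular and bounded by $C$. This gives (P3). The averaged data term is $CA_k$-regular and bounded by $CA_k$.

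On $\{H\le10m\}$, both $H$ and $\sum_jh(v_j)$ have size $O(m)$, gradient $O(\sqrt m/\alpha)$ and, almost everywhere, Hessian $O(\alpha^{-2})$. Hence each gate has gradient $O(1/(\alpha\sqrt m))$ and Hessian $O(1/(\alpha^2m))$. By \eqref{eq:par}, every $\nabla Z_i$ is $O(\alpha)$-Lipschitz, and the first term of $Z$ has gradient $O(\alpha^2\sqrt m)$.

Thus (P1)--(P3) hold for $f_0$ and for typical $F_S$, with $G=O(\Lambda_1)$ and an absolute $C_0$ that does not depend on $C_3$. We choose $C_3$ so that
\begin{equation}\label{eq:R}
\|\nabla Q_k(s)\|\le C_2\quad\Longrightarrow\quad\|y\|\le R .
\end{equation}
Over a period,
\[
\sum_k\gamma_k=\frac{T\alpha}{200}-\frac{T\alpha}{64}+6b\le-\frac{T\alpha}{250},\qquad\sum_kA_k=O(JT\alpha).
\]
So Lemma~\ref{lem:prog} applies with $\delta=c/\ell$.

We have $f_0(0)=0$, $|\Gamma|\le Cb$ and $Z\ge-C\alpha^3m$, so $\inf f_0\ge-C\Delta_0$. If no nonzero sample is repeated, then $\sup|F_S-f_0|\le6(\alpha|I|+\sqrt{|I|})/\bar n+6b$. This bound has expectation $O(b)$. Repetitions have probability at most $n^{-2}$ and contribute at most $C/(n\bar n)\le Cb$. This proves (a).

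\medskip\noindent\textbf{Step 2: What the method can learn.}
Fix $S$ and the randomness of the method. Regard its output as query $M+1$. The \emph{level-$t$ information} consists of the vectors
\[
r_j\ \ (j\in I),\qquad\alpha\mu_B+\nu_{B,j}\ \ (j\in I\setminus B),\qquad\nu_{B,j}+Po_{B,j,l}\ \ (j\in I,\ l\le t),
\]
for all $B$. Let $\mathcal W_t$ be their orthogonal complement inside the span of all hidden directions.

Each of the two states in a query supplies the vectors $R\varrho(y/R)$, $\tilde y$ and $\tilde a$, when these are defined. They have norm at most $7R$. Call query $t$ \emph{generic} if all of them have projection of norm less than $\iota$ on $\mathcal W_{t-1}$. For a sufficiently small $\iota>0$, independent of $D$, a generic query $t$ satisfies
\begin{equation}\label{eq:gen}
\begin{aligned}
&|v_j(y)|<\zeta,\quad|v_j(\tilde y)|<\zeta,\quad P^2E_{j,l}(\tilde a)<1&&\text{for }j\notin I\text{ and all }l,\\
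&P^2|E_{j,l}(\tilde a)-E_j(\tilde a)|<1/2&&\text{for }j\in I,\ l\ge t .
\end{aligned}
\end{equation}
Near such a query, $h(v_j)$, $\varphi_j$ and $\tr_j$ vanish for $j\notin I$. For $j\in I$, the factors with $l>t$ can be deleted from $\tr_j$. Indeed, if $P^2E_{j,t}>3t+1$, then factor $t$ is locally zero. Otherwise $P^2E_{j,l}<3t+2<3l$ for all $l>t$, and these factors are locally one. After these deletions, the formulas for all sample losses involve only the level-$t$ information.

Consider a simulated run in which query $t$ is always answered from these truncated formulas. Its $t$th query is a function of the level-$(t-1)$ information. Given that information, $\mathcal W_{t-1}$ is uniformly distributed in the orthogonal complement of the revealed vectors. If there are $D_0$ hidden directions, each relevant projection has expected squared norm at most $49R^2D_0/(D-D_0)$. For large $D$, all simulated queries are therefore generic with probability at least $0.99$. On this event the real and simulated runs coincide, by induction.

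From now on, $S$ is typical and the output $x$ is generic. This has probability at least $0.9$.

\medskip\noindent\textbf{Step 3: A useful answer traces many samples.}
We claim that for either state of $x$,
\begin{equation}\label{eq:fp}
\|\tilde a\|\le7\ \text{ and }\ \langle\bar X,\tilde a\rangle\ge\alpha/400\quad\Longrightarrow\quad\alpha^2\,\#\{j:k_j=1\}\ge10^{-8}.
\end{equation}
Taking inner products with the revealed vectors shows that
\[
\mu_B-\alpha\sum_{j\in I\setminus B}\Bigl(\nu_{B,j}-\frac1P\sum_{l=1}^{M+1}o_{B,j,l}\Bigr)\in\mathcal W_M .
\]
Substituting for $\mu_B$ in $\bar X$ gives
\[
\bar X=\sum_B\phi_B\,\frac{1+\alpha^2|I\setminus B|}{\bar n}\sum_{j\in I\setminus B}\nu_{B,j}+X'+X''.
\]
Here the mask term satisfies $\|X'\|\le2\alpha^2\sqrt{n(M+1)}/P$, and $X''\in\mathcal W_M$ has norm at most $Cn$. For small $\iota$, Cauchy--Schwarz over $B$ yields
\[
\langle\bar X,\tilde a\rangle\le3\alpha^2\sum_{j\in I}\cos\varphi_j(\tilde y)\sqrt{E_j(\tilde a)}+10^{-4}\alpha .
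\]
Suppose $k_j<1$. Then either $|v_j(\tilde y)|>2$, so that $\cos\varphi_j(\tilde y)=0$, or $\tr_j(\tilde a)<1$. In the second case, the factor $l=M+1$ and \eqref{eq:gen} give $P^2E_j\le5(M+1)$, hence $\sqrt{E_j}\le3\cdot10^{-6}/n$. Since $\sum_jE_j\le49$,
\[
\alpha/400\le21\alpha^2\sqrt{\#\{j:k_j=1\}}+2\cdot10^{-4}\alpha .
\]
This proves \eqref{eq:fp}.

\medskip
Now assume $\G_\delta(F_S;x)\le\delta\alpha$, and let $(y,a,z,z')$ be the active state. By Lemma~\ref{lem:prog} and \eqref{eq:R}, we have $\|y\|\le R$, and the current step changes the averaged objective by more than its allowance. This excludes (R1), (R2) and (R4), which never increase it. It also excludes (R5) of the exposing round, where the change is at most $6b$. Three cases remain.

\medskip\noindent\textbf{Step 4: The step is not (R3) of a tracing round.}
Otherwise
\[
\frac\alpha{32}\theta_1(y)>\frac\alpha{16}\bigl[(1-\Omega)+(1-\chi_1(a))\bigr].
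\]
So $H(y)<2m$, $\Omega>1/2$ and $\|a\|<2$. By \eqref{eq:H}, $H(\tilde y)\le3m$. Since $h(1)\ge1/3$, at most $9m\le\bar n/4$ indices have $|v_j(\tilde y)|>1$. Therefore
\[
\|\bar X\|\ge\Bigl\langle\bar X,\sum_B\phi_B\mu_B\Bigr\rangle=\frac\alpha{\bar n}\sum_{j\in I}\cos^2\varphi_j(\tilde y)\ge\frac\alpha4 .
\]
The gradient in the active $a$ block is $-\bar X-(1-\beta)\frac\alpha{16}\nabla\chi_1(a)$, which has norm at least $\alpha/8$. It varies by $O(\delta\alpha)$ on $\B(x,\delta)$. This contradicts $\G_\delta(F_S;x)\le\delta\alpha$.

\medskip\noindent\textbf{Step 5: The step is not (R5) of a tracing round.}
Let $\Delta=\sum_j[h(v_j(y+\eta))-h(v_j(y))]$. Every summand is nonnegative, so $|H(y+\eta)-H(y)|\le\Delta$.

If $\eta\ne0$, then $H(y)<4m$, and $H(y+\eta)\le9m$ by \eqref{eq:H}. So $\theta_9=1$ at both points. Moreover, $\langle y,\eta\rangle\le\langle\tilde y,\eta\rangle+1\le4\alpha^2N+1$, so the second term of $Z$ increases by at most $\alpha/1000$. The term involving $\theta_1$ changes by at most $64b\Delta/m\le64\alpha^3\Delta$. Hence, also when $\eta=0$, the step changes the objective by at most
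\begin{equation}\label{eq:change}
\sigma(4\Omega-1)\,\theta_2(y)\langle\bar X,\hat a\rangle-32\alpha(1-\Omega')-5\cdot10^{10}\alpha^3\Delta+\frac\alpha{1000}.
\end{equation}
The first term is at most $24\alpha$. If \eqref{eq:change} exceeds the allowance $\alpha/200$, then
\[
\Omega>1/4,\qquad\Omega'>1/4,\qquad H(y)<3m,\qquad\langle\bar X,\hat a\rangle>\alpha/250 .
\]
It follows that $\eta=\alpha\sum_jt_jr_j$, $\|\tilde a\|\le7$ and $\langle\bar X,\tilde a\rangle\ge\alpha/400$. By \eqref{eq:fp}, $\alpha^2\sum_jt_j^2\ge5\cdot10^{-9}$.

At most $4\cdot10^{-10}\alpha^{-2}$ indices have $|v_j(y)-v_j(\tilde y)|>1$. Every other index with $t_j>0$ has $|v_j(y)|\le5$. As $t_j\le1$, its contribution to $\Delta$ is at least
\[
\int_{v_j(y)}^{v_j(y)+t_j}(|v|-\zeta)\,dv\ge t_j^2/4-\zeta .
\]
Thus $\alpha^2\Delta\ge\frac14(5\cdot10^{-9}-4\cdot10^{-10})-N\zeta\ge10^{-9}$. The third term of \eqref{eq:change} is then at most $-50\alpha$. This makes \eqref{eq:change} negative, a contradiction.

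\medskip\noindent\textbf{Step 6: The remaining step exposes the sample.}
The step must be (R3) of the exposing round. Exceeding its allowance means
\[
\theta_1(y)+(1-\Omega)+(1-\chi_1(a))<1/2 .
\]
So $H(y)>m$, $\Omega>1/2$ and $\|a\|<2$. By \eqref{eq:H}, $H(\tilde y)\ge m/2$. By \eqref{eq:gen}, only indices in $I$ contribute to $H(\tilde y)$. Hence
\[
\bar K=\frac1{\bar n}\cdot\frac{H(\tilde y)}{1+H(\tilde y)/m}\ge\frac b3 .
\]
On $\B(x,\delta)$, the gradient $\nabla_aF_S$ varies by $O(\delta b)$. Since $\G_\delta(F_S;x)\le\delta\alpha$, it has norm $O(\delta b)$ throughout the ball. There we also have
\[
\langle\nabla_aF-\nabla_aF_S,e_1\rangle=\sigma(4\Omega-1)\Bigl(\bar K-\frac1N\sum_{j=1}^NK_j(\tilde y)\Bigr)\ge\frac b3-O(\delta b)-\frac mN .
\]
Since $m/N\le b/n^3$, we get $\langle\nabla_aF,e_1\rangle\ge b/4$ on the whole ball. This inequality is preserved by convex combinations, so $\G_\delta(F;x)\ge b/4$. This proves (b). \qed

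\section{Conclusion}\label{sec:con}
We determined, up to logarithms, how much a gradient method must overfit in order to reach a given empirical stationarity. The result covers smooth Lipschitz losses and nonsmooth losses with heavy-tailed Lipschitz constants. Without further assumptions, generalization guarantees cannot be extended to methods that train to high accuracy.

Our instances are worst cases in a dimension that is at least exponential in $n$, and finding the smallest dimension in which the trade-off appears is open. So is the exact trade-off for smooth losses with unbounded gradients. Our proof also relies on local access, and it does not settle whether a rule given complete descriptions of the losses can do better.

\appendix
\section{Proof of Lemma~\ref{lem:fold}}\label{app}
Draw independent standard Gaussian vectors $g_1,\dots,g_K\in\R^D$, and let
\[
\Phi(v)=K^{-1/2}\bigl(\cos\langle g_i,v\rangle,\ \sin\langle g_i,v\rangle\bigr)_{i\le K}.
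\]
Then $\|\Phi\|=1$ and $\E\langle\Phi(v),\Phi(v')\rangle=\exp(-\|v-v'\|^2/2)$. By the uniform law of large numbers on compact sets, for large $K$ there is a realization with the following two properties.
\begin{itemize}[itemsep=0pt]
\item For every unit vector $e$, $\frac1K\sum_i\langle g_i,e\rangle^2\ge1/2$ and $\frac1K\sum_i\langle g_i,e\rangle^6\le16$.
\item With $c_0=10^{-5}$, $\langle\Phi(v),\Phi(v')\rangle\le1-3c_0$ whenever $1/100\le\|v-v'\|\le2r+6$.
\end{itemize}
By H\"older's inequality, the first three derivatives of $\Phi$ have norm at most $4$. Also $\langle\Phi(v),D^2\Phi(v)[e,e]\rangle\le-1/2$ for unit $e$.

Let $\mathcal U$ be the open $c_0$-neighbourhood of $\Phi(\B(0,r+2))$. Take $z\in\mathcal U$ and $v_0\in\B(0,r+2)$ with $\|z-\Phi(v_0)\|<c_0$. On $\B(0,r+3)$, the function $v\mapsto\langle z,\Phi(v)\rangle$ exceeds $1-c_0$ at $v_0$. It is at most $1-2c_0$ at distance $1/100$ or more from $v_0$. On $\B(v_0,1/100)$, its Hessian has eigenvalues at most
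\[
-\tfrac12+4\bigl(c_0+\tfrac4{100}\bigr)\le-\tfrac14 .
\]
It therefore has a unique maximizer $\pi(z)$, which is interior and nondegenerate. The implicit function theorem shows that $\pi$ is smooth. Differentiating $D\Phi(\pi(z))^\top z=0$ twice bounds its first two derivatives by absolute constants. Also $\pi(\Phi(v))=v$ for $\|v\|\le r+2$.

Finally, set
\[
\psi(z)=\chi_{c_0/4}\bigl(z-\Phi(\pi(z))\bigr)\,\sigma\bigl(r+1-\|\pi(z)\|\bigr)
\]
on $\mathcal U$, and $\psi=0$ elsewhere. Its support lies within $c_0/2$ of $\Phi(\B(0,r+1))$, so it is a compact subset of $\mathcal U$. The remaining properties follow from the chain rule. \qed

\begin{thebibliography}{99}\small
\bibitem[Amir et al.(2021)]{akl} I.~Amir, T.~Koren, R.~Livni. SGD generalizes better than GD (and regularization doesn't help). \emph{COLT}, 2021.
\bibitem[Arjevani et al.(2023)]{arj} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math.\ Program.}, 2023.
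\bibitem[Bousquet and Elisseeff(2002)]{be} O.~Bousquet, A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.
\bibitem[Burla and Livni(2026)]{bl} T.~Burla, R.~Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.
\bibitem[Carmon et al.(2020)]{cdhs} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Math.\ Program.}, 2020.
\bibitem[Chen et al.(2026)]{source} H.~Chen, K.~Wei, X.~Yuan, L.~Luo. Stability and generalization of stochastic nonconvex optimization under heavy-tailed noise: from gradient norm to Goldstein stationarity. arXiv:2601.19730.
\bibitem[Chen et al.(2018)]{cjy} Y.~Chen, C.~Jin, B.~Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619.
\bibitem[Cutkosky et al.(2023)]{o2nc} A.~Cutkosky, H.~Mehta, F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
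\bibitem[Dwork et al.(2015)]{dssuv} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.
\bibitem[Fang et al.(2018)]{spider} C.~Fang, C.~J.~Li, Z.~Lin, T.~Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem[Fearnley et al.(2021)]{fghs} J.~Fearnley, P.~Goldberg, A.~Hollender, R.~Savani. The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS. \emph{STOC}, 2021.
\bibitem[Hardt et al.(2016)]{hrs} M.~Hardt, B.~Recht, Y.~Singer. Train faster, generalize better: stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem[Hardt and Ullman(2014)]{hu} M.~Hardt, J.~Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.
\bibitem[H\"ubler et al.(2025)]{hfh} F.~H\"ubler, I.~Fatkhullin, N.~He. From gradient clipping to normalization for heavy tailed SGD. \emph{AISTATS}, 2025.
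\bibitem[Koren et al.(2022)]{klms} T.~Koren, R.~Livni, Y.~Mansour, U.~Sherman. Benign underfitting of stochastic gradient descent. \emph{NeurIPS}, 2022.
\bibitem[Kornowski(2026)]{korn} G.~Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.
\bibitem[Lei(2023)]{lei} Y.~Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. \emph{COLT}, 2023.
\bibitem[Lin et al.(2022)]{lzj} T.~Lin, Z.~Zheng, M.~Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. \emph{NeurIPS}, 2022.
\bibitem[Liu et al.(2024)]{lwz} L.~Liu, Y.~Wang, L.~Zhang. High-probability bound for non-smooth non-convex stochastic optimization with heavy tails. \emph{ICML}, 2024.
\bibitem[Nemirovski and Yudin(1983)]{ny} A.~Nemirovski, D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
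\bibitem[Nguyen-Cung and Nguyen(2026)]{nn} T.~Nguyen-Cung, B.~T.~Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677.
\bibitem[Orabona(2019)]{orabona} F.~Orabona. A modern introduction to online learning. arXiv:1912.13213.
\bibitem[Rahimi and Recht(2007)]{rr} A.~Rahimi, B.~Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem[Ranade and Sahai(2026)]{rs} G.~Ranade, A.~Sahai. The fourth quadrant: a stylized view of benign misfitting. arXiv:2608.01032.
\bibitem[Shalev-Shwartz et al.(2010)]{ssss} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 2010.
\bibitem[Steinke and Ullman(2015)]{su} T.~Steinke, J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.
\bibitem[Vansover-Hager et al.(2025)]{vkl} S.~Vansover-Hager, T.~Koren, R.~Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. \emph{ICML}, 2025.
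\bibitem[Zhang et al.(2020)]{zhang} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. \emph{ICML}, 2020.
\end{thebibliography}
\end{document}
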